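# On the smallest usable exponent in the bridge penalized Gaussian likelihood precision matrix estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Rothman–Forzani existence condition for the weighted bridge penalized precision matrix estimator remains valid for every exponent $q\in(0,1)$. We determine how small $q$ can be if the global minimizer is also to select the correct graph. Consider a well-conditioned Gaussian model with bounded degrees and a bounded inverse Fisher information on its support, and penalize the off-diagonal entries equally. For $q$ below a constant and $\log p\ll n\ll p$, some tuning parameter recovers the graph if and only if, up to constants, $n\theta^2\ge \log p+1/q$, where $\theta$ is the smallest edge magnitude. When the term $1/q$ dominates and $n\theta^2\gg 1/q$, the smallest successful tuning parameter is asymptotically $1/(2en)$. We need neither an irrepresentability condition nor a constraint on the estimator's eigenvalues.

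**AMS subject classifications:** Primary 62H12; secondary 62H22.

**Keywords and phrases:** Bridge penalty, global minimizer, graphical model selection, high-dimensional data, lower bound.

## 1. Introduction

Write $\mathbb S^p$, $\mathbb S_0^p$ and $\mathbb S_+^p$ for the symmetric, positive semidefinite and positive definite $p$ by $p$ matrices. The eigenvalues of $A\in\mathbb S^p$ are $\varphi_1(A)\ge\dots\ge\varphi_p(A)$. Its spectral, Frobenius and entrywise maximum norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$. Its support is $\{(i,j):a_{ij}\ne0\}$, and $A_E$ is $A$ with the entries outside $E$ replaced by zeros. We write $A\preceq B$ when $B-A\in\mathbb S_0^p$, $e_i$ for the $i$th coordinate vector, and $\log^+x=\log\max(x,1)$.

Given a sample covariance matrix $S$, the weighted bridge estimator solves

$$
\min_{\Omega\in\mathbb S_+^p} f(\Omega),\qquad f(\Omega)=\ell(\Omega)+\frac{\lambda}{q}\sum_{i,j}m_{ij}|\omega_{ij}|^q, \tag{1}
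$$

where $\ell(\Omega)=\operatorname{tr}(S\Omega)-\log\det\Omega$, $\lambda>0$, and $M\in\mathbb S^p$ has non-negative entries. A solution always means a global minimizer. The usual weights $m_{ij}=1(i\ne j)$ are denoted by $M_{\rm off}$.

Rothman and Forzani (2014) characterized existence in the convex range $q\in[1,2]$. For $q>1$, their condition is that the unpenalized entries of $S$ have a positive definite completion. Smaller exponents reduce bias, and algorithms for them were developed by Marjanovic and Solo (2014) and, for the limiting $\ell_0$ penalty, by Marjanovic and Hero (2015). Carter (2025) showed that a sufficiently large logarithmic penalty already ensures existence, which covers $M_{\rm off}$ for every $q>0$ when $S$ has a positive diagonal. None of these existence results says whether the solution is a reasonable estimator.

For least squares regression, global minimizers with concave penalties, including $\ell_0$, are well understood (Zhang and Zhang, 2012). For precision matrices the theory is more restricted. Lam and Fan (2009) analyzed a local minimizer, and Fan, Xue and Zou (2014) analyzed an algorithm started from a consistent estimator. Shen, Pan and Zhu (2012) studied $\ell_0$-type likelihood methods under entropy conditions on the parameter space. Loh and Wainwright (2017) proved graph recovery without irrepresentability, but they added a spectral norm constraint to the optimization and required a weakly convex penalty, which excludes the bridge.

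The unconstrained problem behaves differently because $\ell$ is unbounded below when $p>n$. We show that this creates a sample size requirement of order $1/(q\theta^2)$. Under the conditions summarized in the abstract, we also show that it is the only requirement beyond the usual $\log p/\theta^2$. To our knowledge, both the lower bound and the matching guarantee for the global minimizer are new.

## 2. Properties of the optimization

### 2.1. Solution existence and size

Define $\mathcal A(M)=\{\Sigma\in\mathbb S_+^p:\sigma_{ij}=s_{ij}\text{ whenever }m_{ij}=0\}$. We begin with a simple extension of Theorem 1 of Rothman and Forzani (2014).

**Theorem 1.** *Let $S\in\mathbb S_0^p$ and $q\in(0,1]$. Then (1) has a solution if and only if $\mathcal A(M)\neq\emptyset$.*

The solution can nevertheless be enormous, whatever the data.

**Theorem 2.** *Let $S\in\mathbb S_0^p$ have rank at most $n<p$, let $q\in(0,1]$, and let $0\le m_{ij}\le1$ for all $i,j$. Every solution $\hat\Omega$ of (1) satisfies*

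$$
\varphi_1(\hat\Omega)\ \ge\ \Big[e\lambda\big\{2n+1+n^2(p-n)^{q-1}\big\}\Big]^{-1/q}.
$$

All proofs are in Appendix A. If $1\ll n\ll p^{1-q}$ and $\lambda$ is a fixed fraction of $1/(2en)$, the bound is exponential in $1/q$. This holds even when the diagonal is penalized.

### 2.2. The effect of a small exponent

Let $S=X'X/n$, where the $n$ rows of $X$ are independent $N_p(0,\Sigma_0)$ vectors. This also covers the unbiased sample covariance matrix of $n+1$ observations with unknown mean. Suppose that $\Omega_0=\Sigma_0^{-1}$ is not diagonal. Let $E$ be its support, including the diagonal, and let $\theta$ be the smallest modulus of its non-zero off-diagonal entries.

**Condition A.** The eigenvalues of $\Omega_0$ lie in $[1/K,K]$, each row of $\Omega_0$ has at most $d$ non-zero entries, and

$$
\|B\|_{\max}\le K\|(\Sigma_0B\Sigma_0)_E\|_{\max}\quad\text{for all }B\in\mathbb S^p\text{ supported in }E.
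$$

The last requirement is the usual bound on the inverse Fisher information of the true model (Ravikumar et al., 2011). Unlike irrepresentability, it concerns only the information within $E$.

Define $\varepsilon$ and $\tau$ by

$$
\varepsilon=\sqrt{(\log p)/n},\qquad \tau^{2-q}=\lambda/q .
$$

The quantity $\tau$ is the scale at which the penalty sets entries to zero. For the rest of this section, assume Condition A, take $M=M_{\rm off}$, and fix $\eta\in(0,1/2)$. Each statement asserts the existence of positive constants $c,C$ that depend only on $d,K,\eta$.

**Theorem 3.** *Suppose that $C\log p\le n\le p/C$. With probability at least $1-Cp^{-c}$, the following holds for all $q\in(0,c]$ and all $\lambda>0$. If some solution of (1) has support $E$, then*

$$
\lambda\ge\frac{1-\eta}{2en}\qquad\text{and}\qquad c\,\varepsilon\le\tau\le C\theta .
$$

**Theorem 4.** *Suppose that $C\log p\le n\le p$. With probability at least $1-C/p$, the following holds for all $q\in(0,1-\eta]$ and all $\lambda>0$. If*

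$$
\lambda\ge\frac{1+\eta}{2en}\qquad\text{and}\qquad C\varepsilon\le\tau\le\theta/C, \tag{2}
$$

*then (1) has a unique solution $\hat\Omega$, its support is $E$, and $\|\hat\Omega-\Omega_0\|_{\max}\le C(\varepsilon+\lambda\theta^{q-1})$.*

Both theorems hold simultaneously in $\lambda$, so they apply to tuning parameters chosen from the data. The lower bound holds at every $\Omega_0$ that satisfies Condition A. The number of edges may be proportional to $p$, and hence much larger than $n$.

**Corollary 1.** *Suppose that $C\log p\le n\le p/C$ and $q\in(0,c]$. With probability at least $1-Cp^{-c}$:*

*(i) if $n\theta^2\le c(\log p+1/q)$, then no $\lambda$ gives a solution with support $E$;*

*(ii) if $n\theta^2\ge C(\log p+1/q)$, then some $\lambda$ gives a unique solution, and its support is $E$;*

*(iii) if $C/(n\theta^2)\le q\le c/\log p$, then the infimum $\lambda_*$ of the tuning parameters that give a solution with support $E$ satisfies $|2en\lambda_*-1|\le\eta$.*

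In this setting, $q$ can be lowered to order $1/\log p$ without changing the order of the required $n\theta^2$, and no further.

**Example 1.** Let $\Omega_0$ be tridiagonal, with ones on the diagonal and $1/10$ next to it. The absolute row sums of $\Sigma_0-I$ are at most $1/4$, so $\|\Sigma_0B\Sigma_0-B\|_{\max}\le\frac9{16}\|B\|_{\max}$. Condition A therefore holds with $d=K=3$. When $C\log p\le n\le p/C$, a suitably tuned estimator with $q=1/2$ recovers the path with high probability. When $q\le c/n$, the estimator still exists almost surely for every $\lambda$, but with high probability it selects a wrong graph for every $\lambda$.

## 3. Discussion

The constant $1/(2e)$ has a simple origin. The null space of $S$ allows an eigenvalue to be raised to a large value $t$ by using about $2n$ off-diagonal entries of size $t$. This gains $\log t$ and costs $2n\lambda t^q/q$, and the largest ratio of gain to cost is $1/(2en\lambda)$. Lemma 4 shows that there is essentially no cheaper way to inflate eigenvalues. Preventing the inflation forces a charge of order $1/(nq)$ on each edge, while the weakest edge improves the fit by an amount of order $\theta^2$.

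We have not optimized the constants in the bounds on $\tau$ or their dependence on $d$ and $K$. Our results concern the global minimizer and do not give an algorithm to compute it.

## Appendix A: Proofs

### A.1. Existence and size

*Proof of Theorem 1.* At a solution $\hat\Omega$, the derivative of $f$ in each unpenalized entry vanishes, so $\hat\Omega^{-1}\in\mathcal A(M)$.

Conversely, let $\bar\Sigma\in\mathcal A(M)$. As in Rothman and Forzani (2014), we show that the sublevel sets are compact. With $\varphi=\varphi_1(\Omega)$,

$$
\varphi_p(\bar\Sigma)\varphi\le\operatorname{tr}(\bar\Sigma\Omega)\le\operatorname{tr}(S\Omega)+\|\bar\Sigma-S\|_{\max}\sum_{m_{ij}>0}|\omega_{ij}|.
$$

Thus either $\operatorname{tr}(S\Omega)$ or the modulus of a penalized entry is at least a fixed multiple of $\varphi$. For some $a>0$ not depending on $\Omega$,

$$
f(\Omega)\ge a\min(\varphi,\varphi^q)-(p-1)\log\varphi-\log\varphi_p(\Omega).
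$$

On a sublevel set, this bounds $\varphi$ above and then bounds $\varphi_p(\Omega)$ away from zero. Continuity of $f$ gives a minimizer. □

*Proof of Theorem 2.* Write $S=Y'Y$ with $Y$ of full row rank. Choose a basis among the columns of $Y$ whose determinant has the largest modulus. By Cramér's rule, every column has coefficients in $[-1,1]$ in this basis. Enlarge the set of basis indices to a set $\mathcal H$ of size $n$.

For each of the $m=p-n$ indices $j\notin\mathcal H$, the null space of $S$ contains a vector $e_j-\sum_{i\in\mathcal H}\beta_{ij}e_i$ with $|\beta_{ij}|\le1$. Let $V$ have these vectors as columns. Then $SV=0$, $V'V\succeq I$, and

$$
\sum_{i,j}|(VV')_{ij}|^q\le m+2mn+n^2m^q .
$$

Let $\varphi=\varphi_1(\hat\Omega)$ and $t=e^{1/q}\varphi$. Adding $tVV'$ to $\hat\Omega$ leaves the trace term unchanged and increases the log determinant by

$$
\log\det(I+tV'\hat\Omega^{-1}V)\ge m\log(t/\varphi)=m/q .
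$$

Since $|x|^q$ is subadditive, the penalty increases by at most $(\lambda/q)e\varphi^q(m+2mn+n^2m^q)$. By optimality, this is at least $m/q$. □

### A.2. The lower bound

From now on we use the setting of Section 2.2 with $q\le1-\eta$, and put $\rho(x)=\tau^{2-q}|x|^q$. Constants depend only on $d,K,\eta$, and unnumbered constants may change from line to line. The assumption $C\log p\le n\le p$ lets us take $n$ and $p$ large and $\varepsilon$ small.

Products of Gaussian variables are sub-exponential, so

$$
\mathbb E\exp\{y(s_{ij}-\sigma_{0,ij})\}\le\exp(Cy^2/n),\qquad |y|\le cn. \tag{3}
$$

By Chernoff's bound and a union bound, with probability at least $1-C/p$,

$$
\|S-\Sigma_0\|_{\max}\le C_0\varepsilon,\qquad 1/(2K)\le s_{ii}\le2K\ \text{ for all } i. \tag{4}
$$

The first lemma includes a gap property that is familiar from bridge regression (Chen, Xu and Ye, 2010).

**Lemma 1.** *Assume (4). Let $\hat\Omega$ solve (1), and let $\hat\Sigma=\hat\Omega^{-1}$. There is a constant $c_0\in(0,1)$ such that:*

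*(a) $\operatorname{tr}(S\hat\Omega)\le p$, and $\hat\sigma_{ii}=s_{ii}$ for all $i$;*

*(b) if $i\ne j$ and $\hat\omega_{ij}\ne0$, then $|\hat\omega_{ij}|\ge c_0\tau$ and $|\hat\sigma_{ij}-s_{ij}|\le Cq\min(\tau,1)$;*

*(c) $\|\hat\Sigma-S\|_{\max}\le C\tau$.*

*Proof.* For (a), differentiate $f$ along the ray through $\hat\Omega$ and in each diagonal entry.

Let $b=2K$, $i\neq j$, $w=\hat\omega_{ij}$ and $U=e_ie_j'+e_je_i'$. The non-zero eigenvalues of $\hat\Sigma U$ are $\hat\sigma_{ij}\pm(\hat\sigma_{ii}\hat\sigma_{jj})^{1/2}$, which have modulus at most $2b$. Since $y-\log(1+y)\le y^2$ for $|y|\le1/2$, optimality gives

$$
0\le2x(s_{ij}-\hat\sigma_{ij})+8b^2x^2+2\rho(w+x)-2\rho(w),\qquad |x|\le1/(4b). \tag{5}
$$

Suppose that $w\ne0$. Then $\hat\sigma_{ij}-s_{ij}=\rho'(w)=q\rho(w)/w$. Adding the positive semidefinite matrix $|w|(e_ie_i'+e_je_j')-wU$ removes this entry and increases $\ell$ by at most $4b|w|$. Hence $\rho(w)\le2b|w|$. If $|w|\le1/(4b)$, then (5) with $x=-w$ gives $(1-q)\rho(w)\le4b^2w^2$.

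Whatever the size of $w$, it follows that $\rho(w)\le8b^2w^2/\eta$. Thus $|w|\ge c_0\tau$ with $c_0=\eta/(8b^2)$. Also $|\rho'(w)|\le q\min(\tau/c_0,2b)$, which proves (b).

For (c), only $w=0$ remains. If $\tau\le1/(4b)$, use $x=\pm\tau$ in (5). Otherwise use $|\hat\sigma_{ij}-s_{ij}|\le2b$. □

Let $\mathbb S_E$ be the space of symmetric matrices supported in $E$, and let $\Gamma(B)=(\Sigma_0B\Sigma_0)_E$. By Condition A, $\Gamma$ is invertible on $\mathbb S_E$. The next lemma is the fixed point argument of Ravikumar et al. (2011).

**Lemma 2.** *Let $0<r\le c$ and $\mathcal B=\{B\in\mathbb S_E:\|B\|_{\max}\le2Kr\}$. Let $R:\mathcal B\to\mathbb S_E$ be continuous, with $\|R(B)\|_{\max}\le r$ on $\mathcal B$. Then some $B\in\mathcal B$ satisfies $\Omega_0+B\in\mathbb S_+^p$ and*

$$
\{(\Omega_0+B)^{-1}-\Sigma_0\}_E=R(B),\qquad \|B+\Gamma^{-1}R(B)\|_{\max}\le Cr^2 .
$$

*Proof.* On $\mathcal B$ we have $\|B\|\le2Kdr\le1/(2K)$. The left side of the equation equals $-\Gamma(B)+\Psi(B)$, where

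$$
\Psi(B)=\{\Sigma_0B\Sigma_0B(\Omega_0+B)^{-1}\}_E,\qquad\|\Psi(B)\|_{\max}\le Cr^2\le r.
$$

Hence $B\mapsto\Gamma^{-1}\{\Psi(B)-R(B)\}$ maps $\mathcal B$ continuously into itself. Brouwer's theorem gives a fixed point, which has the stated properties. □

*Proof of Theorem 3.* We first show that, with probability at least $1-C/p$,

$$
|s_{1j}-\sigma_{0,1j}|\ge\varepsilon/(2K)\quad\text{for at least }\sqrt p\text{ indices }j. \tag{6}
$$

Condition on the first column of $X$, and suppose that $s_{11}\ge1/(2K)$. For $j\geq2$, given the first $j-1$ columns, $s_{1j}$ is normal with variance at least $1/(2K^2n)$. The inequality in (6) therefore has conditional probability at least

$$
\Pr\big\{|N(0,1)|\ge\sqrt{(\log p)/2}\big\}\ge3p^{-1/2}.
$$

The number of such indices stochastically dominates a binomial variable with parameters $p-1$ and $3p^{-1/2}$. Chernoff's bound gives (6).

Assume (4) and (6), and let $\hat\Omega$ be a solution with support $E$. Put $R=(\hat\Sigma-\Sigma_0)_E$. By Lemma 1,

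$$
\|R-(S-\Sigma_0)_E\|_{\max}\le Cq\min(\tau,1).
$$

As $q$ is small, Lemma 2 applies to the constant map $R$ with $r=C_0\varepsilon+Cq\min(\tau,1)$. Both $\hat\Omega$ and the resulting $\Omega_0+B$ are stationary points of the strictly convex function $\operatorname{tr}(\hat\Sigma\Omega)-\log\det\Omega$ on $\mathbb S_E\cap\mathbb S_+^p$. They are therefore equal, and

$$
\varphi_1(\hat\Omega)\le2K,\qquad\|\hat\Sigma-\Sigma_0\|\le Cr,\qquad\|\hat\Omega-\Omega_0+\Gamma^{-1}R\|_{\max}\le Cr^2. \tag{7}
$$

*Lower bound on $\tau$.* If $\tau\le\varepsilon$, the first row of $\hat\Sigma-\Sigma_0$ has Euclidean norm at most $C\varepsilon$. Some index in (6) then satisfies $|\hat\sigma_{1j}-\sigma_{0,1j}|\le C\varepsilon p^{-1/4}\le\varepsilon/(4K)$. Lemma 1(c) gives $\varepsilon/(4K)\le C\tau$. In all cases, $\tau\ge c_*\varepsilon$ for a constant $c_*\in(0,1]$.

*Upper bound on $\tau$.* Fix $a\ne b$ with $|\omega_{0,ab}|=\theta$, and let $Y$ be the $(a,b)$ entry of $\Gamma^{-1}\{(S-\Sigma_0)_E\}$. By Condition A, $Y$ is a fixed linear combination of entries of $S-\Sigma_0$ whose coefficients have absolute sum at most $K$. By Jensen's inequality, $Y/K$ obeys the bound (3). Hence $|Y|\le c_0c_*\varepsilon/4$ with probability at least $1-2p^{-c}$. On this event, Lemma 1(b) and (7) give

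$$
c_0\tau\le|\hat\omega_{ab}|\le\theta+|Y|+Cq\tau+C\varepsilon^2\le\theta+c_0\tau/2,
$$

because $q$ and $\varepsilon$ are small and $\varepsilon\le\tau/c_*$. Thus $\tau\le2\theta/c_0$.

*Lower bound on $\lambda$.* If $q\log p\ge c_*^{-2}$, then $\lambda\ge q(c_*\varepsilon)^{2-q}\ge qc_*^2\varepsilon^2\ge1/n$. Otherwise $p^q\le C$, and Theorem 2 and (7) give

$$
2en\lambda\ge(2K)^{-q}\Big(1+\frac1{2n}+\frac{Cn}{p-n}\Big)^{-1}.
$$

This is at least $1-\eta$ when $q$, $1/n$ and $n/p$ are small enough. None of the events used depends on $(\lambda,q)$. □

### A.3. Uniform bounds on the likelihood

Let $Z=X\Omega_0^{1/2}$, which has independent standard normal entries, and let $W=Z'Z/n$. Under (4), $\operatorname{tr}W\le2K^2p$, and so $\|Z\|\le p^2$.

We must control sparse matrices of unbounded size, and we do so through a bounded rational transform. For $k\ge1$, let $\mathcal Q_k$ be the set of matrices $A(I+A)^{-1}$ such that $A=\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}\succeq-I/2$ and $\Delta\in\mathbb S^p$ has at most $k$ non-zero entries on or above the diagonal.

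**Lemma 3.** *For $\beta\in(0,1]$, every subset of $\mathcal Q_k$ contains a $\beta$-net of itself, in the spectral norm, with at most $(p^7/\beta)^k$ points.*

*Proof.* We use the theorem of Warren (1968) in the form given by Alon (1995): $m\ge k$ real polynomials of degree at most $D$ in $k$ variables realize at most $(8eDm/k)^k$ sign patterns in $\{-,0,+\}^m$.

We may assume $k\le p(p+1)/2$. Fix the $k$ free positions of $\Delta$, in one of at most $p^{2k}$ ways. The entries of $Q=I-(I+A)^{-1}$ lie in $[-1,1]$, and $\det(I+A)>0$. Consider the functions $(Q_{ij}-v)\det(I+A)$, where $v$ runs over the multiples of $\beta/p$ in $[-1,1]$. They are polynomials of degree at most $p$ in the free entries, and there are between $p^2$ and $3p^3/\beta$ of them.

These polynomials realize at most $(24ep^4/\beta)^k\le(p^5/\beta)^k$ sign patterns. Two matrices with the same pattern differ by at most $\beta/p$ in each entry, and thus by at most $\beta$ in spectral norm. Choose one point of the subset for each pattern that occurs in it. □

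The next lemma supplies the sharp constant.

**Lemma 4.** *There is a constant $\gamma_0\ge1$ for which the following holds with probability at least $1-C/p$, where $T_0=p^{\gamma_0}$. Every $\Omega\in\mathbb S_+^p$ with $\operatorname{tr}(S\Omega)\le p$ satisfies*

$$
H(\Omega):=\sum_j\log^+\frac{\varphi_j(\Omega)}{T_0}\ \le\ \frac{1+\eta/2}{2n}\sum_{i\ne j}\log^+\frac{|\omega_{ij}|}{p}.
$$

*Proof.* Put $\alpha=\eta/5$, $\gamma=1+12/\alpha$, $\beta=p^{-\gamma}$ and $h=p^{2\gamma+4}$.

*Step 1.* Let $\mathcal Q_k'$ consist of the members of $\mathcal Q_k$ with more than $(1+\alpha)k/n$ eigenvalues that are at least $1/2$. By Lemma 3, it contains a $\beta/p^2$-net with at most $p^{(\gamma+9)k}$ points.

If a net point $Q$ satisfies $\|ZQ\|\le2\beta$, then $\|Zv\|\le4\beta$ for more than $(1+\alpha)k/n$ fixed orthonormal vectors $v$. More than $(1+\alpha)k$ independent standard normal variables then lie in $[-4\beta,4\beta]$. This has probability at most

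$$
(4\beta)^{(1+\alpha)k}\le p^{-(\gamma-1)(1+\alpha)k}=p^{-(\gamma+11)k}.
$$

Sum over the net points and over $k$, and use $\|Z\|\le p^2$. With probability at least $1-C/p$, both (4) and the following hold:

$$
\|ZQ\|>\beta\quad\text{for all }k\ge1\text{ and all }Q\in\mathcal Q_k'. \tag{8}
$$

*Step 2.* Fix $\Omega$ as in the statement. For $y\ge1$, define

$$
N(y)=\#\{i<j:|\omega_{ij}|>y\},\quad D(y)=\#\{i:\omega_{ii}>y\},\quad J(y)=\#\{j:\varphi_j(\Omega)>y\}.
$$

Let $\Delta$ retain the entries of $\Omega$ whose modulus exceeds $y$. Set

$$
A=\frac{\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}}{hy},\qquad A_0=\frac{\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}}{hy},\qquad Q=A(I+A)^{-1}.
$$

Then $\|A-A_0\|\le\nu:=Kp/h\le1/4$, so $A\succeq-\nu I$. For $a\ge-\nu$ we have $a^2/(1+a)^2\le a+2\nu$. Hence $Q^2\preceq A_0+3\nu I$, and

$$
\|ZQ\|^2\le n\operatorname{tr}(WQ^2)\le n(p+6K^3p^2)/h\le\beta^2 .
$$

If $\varphi_j(\Omega)>phy$, then $\varphi_j(A)\ge p/K-\nu\ge1$, so $\varphi_j(Q)\ge1/2$. Applying (8) with $k=N(y)+D(y)$ gives

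$$
nJ(phy)\le(1+\alpha)\{N(y)+D(y)\}. \tag{9}
$$

This also holds when $k=0$, since then $A=0$.

*Step 3.* Let $L=\lceil2/\alpha\rceil$. We claim that a row with $\omega_{ii}>p^2y$ has at least $L$ off-diagonal entries of modulus greater than $y$.

Otherwise $w=\Omega e_i$ can be written as $w_1+w_2$, where $w_1$ has at most $L$ non-zero entries, including $\omega_{ii}$, and the entries of $w_2$ have modulus at most $y$. By (4),

$$
w_1'Sw_1\ge(1/K-LC_0\varepsilon)\|w_1\|^2\ge\omega_{ii}^2/(2K),\qquad w_2'Sw_2\le2Kp^2y^2.
$$

Also $ww'\preceq\omega_{ii}\Omega$, so $w'Sw\le p\omega_{ii}$. Since $w_1=w-w_2$, we obtain $\omega_{ii}^2/(2K)\le2p\omega_{ii}+4Kp^2y^2$. Dividing by $\omega_{ii}^2$ gives $1/(2K)\le2/p+4K/p^2$, which is false for large $p$.

The claim yields $D(p^2y)\le2N(y)/L\le\alpha N(y)$. Using (9) at $p^2y$,

$$
nJ(p^3hy)\le(1+\alpha)^2N(y)\le(1+\eta/2)N(y).
$$

Integrate against $dy/y$ over $[p,\infty)$ and take $T_0=p^4h$. □

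Define $\Phi(A)=\sum_j\min\{\varphi_j(A)^2,1\}$. The next proof applies a union bound to likelihood ratios, as in Barron and Cover (1991). Chatterjee and Barron (2014) used that method for the $\ell_1$ penalized precision matrix estimator. Here the error term must depend only on the sparsity of the perturbation, uniformly over nearby base points.

**Lemma 5.** *With probability at least $1-C/p$, the following holds. Suppose that $\varepsilon\le u\le c$, that $\tilde\Omega\in\mathbb S^p$ satisfies $\|\tilde\Omega-\Omega_0\|\le u$, that $\Delta\in\mathbb S^p$ has $k$ non-zero entries, and that $\tilde\Omega+\Delta\in\mathbb S_+^p$. Then*

$$
\ell(\tilde\Omega+\Delta)-\ell(\tilde\Omega)\ge c_1\Phi(\Delta)-C_1ku^2-H(\tilde\Omega+\Delta).
$$

*Proof.* We may assume $k\geq1$. Put $T_1=2KT_0$ and $T=T_1^2$. For $a\ge-3/2$, define the increasing functions

$$
z(a)=\frac a{1+a/T},\qquad g(a)=4\log\{1+z(a)/4\}.
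$$

Note that $-2\le z(a)\le a$.

*Step 1.* We show that, with the stated probability, every $\Delta$ with $k$ non-zero entries and $A=\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}\succeq-\frac32I$ satisfies

$$
\operatorname{tr}(S\Delta)\ge\sum_jg\{\varphi_j(A)\}-Ck\varepsilon^2. \tag{10}
$$

The matrices $F=z(A)/4$ satisfy $F\succeq-I/2$ and belong to $(T/4)\mathcal Q_k$. By Lemma 3, this family contains a $p^{-3}$-net of size at most $(p^{10}T)^k\le p^{Ck}$. For fixed $F$,

$$
\mathbb E\exp\{-\tfrac n2\operatorname{tr}(WF)\}=\det(I+F)^{-n/2}.
$$

By Markov's inequality, $\operatorname{tr}(WF)-\log\det(I+F)<-2x/n$ has probability at most $e^{-x}$. Take $x$ to be a large multiple of $k\log p$, and sum over the nets and over $k$.

Under (4), passing from $F$ to its net point changes $\operatorname{tr}(WF)-\log\det(I+F)$ by at most $(2K^2p+2p)p^{-3}\le C\varepsilon^2$. Since $\operatorname{tr}(S\Delta)=\operatorname{tr}(WA)\ge4\operatorname{tr}(WF)$, we obtain (10).

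*Step 2.* Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9) states that, for symmetric $B$ and invertible $G$, $\varphi_j(GBG')=t_j\varphi_j(B)$ for some $t_j\in[\varphi_p(GG'),\varphi_1(GG')]$. For $\tilde\Omega$ and $\Delta$ as in the lemma, put

$$
a_j=\varphi_j(\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}),\qquad b_j=\varphi_j(\tilde\Omega^{-1/2}\Delta\tilde\Omega^{-1/2})>-1.
$$

Then $a_j=t_jb_j$ with $|t_j-1|\le Ku\le1/2$, so (10) applies. At most $k$ of the $b_j$ are non-zero, and

$$
\ell(\tilde\Omega+\Delta)-\ell(\tilde\Omega)\ge\sum_{j:\,b_j\ne0}\{g(a_j)-\log(1+b_j)\}-Ck\varepsilon^2.
$$

We claim that each pair $(a,b)=(a_j,b_j)$ satisfies

$$
g(a)-\log(1+b)\ge c\min(b^2,1)-Cu^2-\log^+(b/T_1). \tag{11}
$$

If $b\le T_1$, then $|a|/T\le2/T_1\le u$, so $z(a)=b(1+\xi)$ with $|\xi|\le Cu\le1/2$. On this range of $\xi$, the derivative of $4\log\{1+b(1+\xi)/4\}$ in $\xi$ has modulus at most $8\min(|b|,1)$. Hence the left side of (11) is at least

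$$
\psi(b)-Cu\min(|b|,1),\qquad\text{where }\psi(b)=4\log(1+b/4)-\log(1+b).
$$

Since $\psi(0)=0$ and $\psi'(b)=3b/\{(1+b)(4+b)\}$, we have $\psi(b)\ge\frac3{20}\min(b^2,1)$. The inequality of arithmetic and geometric means gives (11).

If $b>T_1$, then $a\ge T_1/2$ and $z(a)\ge T_1/4$. Thus $g(a)\ge4\log(T_1/16)\ge1+\log(2T_1)$, while $\log(1+b)\le\log(2T_1)+\log(b/T_1)$. Again (11) follows.

Finally, Ostrowski's theorem gives $b_j=t_j'\varphi_j(\Delta)$ with $t_j'\in[1/(2K),2K]$. Hence $\sum_j\min(b_j^2,1)\ge\Phi(\Delta)/(4K^2)$ and $b_j\le2K\varphi_j(\tilde\Omega+\Delta)$. Summing (11) completes the proof. □

The function $\Phi$ need not control individual entries, as a large rank one matrix shows. It does so when the rows are approximately sparse.

**Lemma 6.** *Let $A$ be symmetric, with $\sum_j\min(|a_{ij}|,1)\le L$ for every $i$. If a set $F$ of index pairs has at most $d$ members in each row and each column, then*

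$$
\sum_{(i,j)\in F}\min(a_{ij}^2,1)\le d(1+L)^2\Phi(A).
$$

*Proof.* Consider the ridge leverage scores $w_i=\{A(I+A^2)^{-1}A\}_{ii}$. They satisfy $\sum_iw_i\le\Phi(A)$, and the Cauchy–Schwarz inequality gives

$$
a_{ij}^2\le w_i(1+\|Ae_j\|^2).
$$

A column whose entries lie in $[-1,1]$ has $\|Ae_j\|^2\le L$. Together, such columns contribute at most $d(1+L)\Phi(A)$ to the sum.

For any other column $j$, let $i$ index an entry of largest modulus. Then $\|Ae_j\|^2\le La_{ij}^2$, so $w_i\ge1/(1+L)$. Each $i$ arises from at most $L$ columns. There are therefore at most $L(1+L)\Phi(A)$ such columns, and each contributes at most $d$. □

### A.4. The matching upper bound

*Proof of Theorem 4.* Work on the event where (4) and the conclusions of Lemmas 4 and 5 hold. It does not depend on $(\lambda,q)$. Put

$$
\zeta=\varepsilon/\tau+(\tau/\theta)^\eta.
$$

We will choose an integer $m_0$ that depends only on $d,K,\eta$, and then require $\zeta$ to be small in terms of $m_0,d,K,\eta$. A large enough constant in (2) ensures this. Since $\theta\le K$, it also makes $\tau$ small.

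*Step 1: the candidate.* Let $r=C_0\varepsilon+\lambda(\theta/2)^{q-1}$, so that $r\le C\zeta\tau$. Define $R(B)$ by adding $\rho'(\omega_{0,ij}+b_{ij})$ to the $(i,j)$ entry of $(S-\Sigma_0)_E$ for each off-diagonal $(i,j)\in E$. As $2Kr\le\theta/2$, Lemma 2 applies. It gives $\Omega^*=\Omega_0+B$ with support $E$ and $\|\Omega^*-\Omega_0\|_{\max}\le2Kr$, at which the derivative of $f$ along $\mathbb S_E$ vanishes.

The diagonal part of $S$ belongs to $\mathcal A(M_{\rm off})$, so (1) has a solution by Theorem 1. Let $\hat\Omega$ be any solution, and define

$$
\Delta=\hat\Omega-\Omega^*,\qquad V=\sum_{i,j}\min(\delta_{ij}^2,\tau^2),\qquad P=\sum_{(i,j)\notin E}\rho(\delta_{ij}).
$$

It suffices to prove that $V=0$.

*Step 2: splitting the error.* Let $t_m=2^{-m}c_0\tau$ for $1\le m\le m_0$. For every real $x$,

$$
\sum_mt_m^2\,1(|x|>t_m)\le2\min(x^2,\tau^2).
$$

Hence one of these levels, say $t$, satisfies

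$$
kt^2\le2V/m_0,\qquad\text{where }k=\#\{(i,j):|\delta_{ij}|>t\}. \tag{12}
$$

Let $\Delta_1$ retain these $k$ entries, and put $\Delta_2=\Delta-\Delta_1$ and $\tilde\Omega=\Omega^*+\Delta_2$. By Lemma 1(b), $\Delta_2\in\mathbb S_E$. For small $\zeta$, both $\varepsilon$ and $2Kr$ are at most $t$. Thus $\|\tilde\Omega-\Omega_0\|_{\max}\le2t\le\tau$ and $\|\tilde\Omega-\Omega_0\|\le2dt$.

On the segment from $\Omega^*$ to $\tilde\Omega$, the eigenvalues lie in $[1/(2K),2K]$. The off-diagonal entries in $E$ have modulus at least $\theta/2$, so $|\rho''|\le2\tau/\theta\le1/(8K^2)$ at these entries. The second derivative of $\ell$ in the direction $\Delta_2$ is at least $\|\Delta_2\|_F^2/(4K^2)$. Therefore

$$
f(\tilde\Omega)-f(\Omega^*)\ge\|\Delta_2\|_F^2/(16K^2). \tag{13}
$$

*Step 3: paying for large eigenvalues.* Let $\kappa=\eta/(2+2\eta)$. Since $\log^+|x|\le|x|^q/(eq)$, the first inequality in (2) gives

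$$
\frac{1+\eta/2}{2n}\log^+\frac{|x|}p\le(1-\kappa)\rho(x). \tag{14}
$$

Let $E_1=\{(i,j)\in E:|\delta_{ij}|>t\}$. For off-diagonal $(i,j)\in E_1$, put

$$
v_{ij}=\rho(\omega^*_{ij})\min(1,|\delta_{ij}|/|\omega^*_{ij}|).
$$

Apply Lemma 5 to $\tilde\Omega$ and $\Delta_1$ with $u=2dt$. Then bound $H(\hat\Omega)$ by Lemma 4, which applies because of Lemma 1(a). The result is

$$
f(\hat\Omega)-f(\tilde\Omega)\ge c_1\Phi(\Delta_1)-4d^2C_1kt^2+\kappa P-\sum_{(i,j)\in E_1,\ i\ne j}v_{ij}. \tag{15}
$$

To verify the last two terms, consider for $i\ne j$ the difference $\rho(\hat\omega_{ij})-\rho(\tilde\omega_{ij})$ minus the left side of (14) at $x=\hat\omega_{ij}$.

- Outside $E$, it is at least $\kappa\rho(\delta_{ij})$ by (14).
- On $E\setminus E_1$, it is zero, because $\hat\omega_{ij}=\tilde\omega_{ij}$ has modulus less than $p$.
- On $E_1$ with $|\delta_{ij}|\ge|\omega^*_{ij}|$, it is at least $-\rho(\omega^*_{ij})=-v_{ij}$ by (14).
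- On the rest of $E_1$, the logarithm vanishes because $|\hat\omega_{ij}|\le4K\le p$. The lower bound $-v_{ij}$ follows from $(1-y)^q\ge1-y$ on $[0,1]$.

*Step 4: bounding the penalty saved on true edges.* Let $L=8dK/\kappa$. Call an index $i$ heavy if $\sum_{j:(i,j)\notin E}|\delta_{ij}|^q>L$. There are at most $P/(L\tau^{2-q})$ heavy indices, so at most $\kappa P/(4K\tau^{2-q})$ pairs in $E$ contain one. Since $v_{ij}\le2K\tau^{2-q}$, these pairs contribute at most $\kappa P/2$ to the sum in (15). They contribute at most $P$ to $V$.

Let $G$ be the sum of $\min(\delta_{ij}^2,1)$ over the remaining pairs of $E_1$. Because $\min(|x|,1)\le|x|^q$, the principal submatrix of $\Delta_1$ on the non-heavy indices satisfies the hypothesis of Lemma 6 with bound $L+d$. Passing to a submatrix does not increase singular values, so

$$
G\le C\Phi(\Delta_1).
$$

For the off-diagonal pairs counted in $G$, we have $\theta/2\le|\omega^*_{ij}|\le2K$ and $\min(|\delta_{ij}|,1)\ge t$. Hence

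$$
v_{ij}\le2K\tau(2\tau/\theta)^{1-q}\min(|\delta_{ij}|,1)\le4K\zeta\,(\tau/t)\min(\delta_{ij}^2,1).
$$

As $\tau/t\le2^{m_0}/c_0$, these terms sum to at most $c_1\Phi(\Delta_1)/2$ when $\zeta$ is small.

*Step 5: conclusion.* Since $\min(x^2,\tau^2)\le\rho(x)$, the pairs outside $E$ contribute at most $P$ to $V$. Thus $V\le\|\Delta_2\|_F^2+G+2P$. Combining (12), (13), (15) and Step 4,

$$
\begin{aligned}
0\ge f(\hat\Omega)-f(\Omega^*)&\ge\frac{\|\Delta_2\|_F^2}{16K^2}+\frac{c_1}2\Phi(\Delta_1)+\frac\kappa2P-\frac{8d^2C_1}{m_0}V\\
&\ge\Big(c_2-\frac{8d^2C_1}{m_0}\Big)V,
\end{aligned}
$$

where $c_2>0$ does not depend on $m_0$. Taking $m_0=\lceil16d^2C_1/c_2\rceil$ gives $V=0$. □

*Proof of Corollary 1.* Work on the events of Theorems 3 and 4.

For (i), suppose that some solution has support $E$. Theorem 3 gives $c\varepsilon\le\tau\le C\theta$, so $n\theta^2\ge c\log p$. If $q\log p\le1$, then $\tau^q\ge(cp^{-1/2})^q\ge c$. In that case $\tau^2=\lambda\tau^q/q\ge c/(nq)$, so $n\theta^2\ge c/q$ as well. Thus $n\theta^2\ge c(\log p+1/q)$ in all cases, and (i) follows by decreasing $c$.

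For (ii), take $\tau=\theta/C'$, where $C'$ is the larger of $K$ and the constant in (2). Then $\tau\le1$, so $\lambda\ge q\tau^2$. The assumed lower bound on $n\theta^2$ now implies (2).

For (iii), Theorem 3 gives the lower bound on $\lambda_*$. For the upper bound, take $\lambda=(1+\eta)/(2en)$. The assumptions give $1/(2ep)\le\lambda/q\le1$ and $q\log p\le1$. Hence $\lambda/q\le\tau\le1$ and $c\le\tau^q\le1$, so $c/(nq)\le\tau^2\le1/(nq)$. The assumed range of $q$ then implies (2). □
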